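\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\unif}{\mathsf{Unif}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Skew-normal limits for probabilistic approximations of possibility measures in discrete regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A possibilistic inferential model (IM) yields a fiducial-like distribution through an inner probabilistic approximation of its contour. The likelihood-based contour is asymptotically Gaussian, so one expects the same of the approximation. We show that, in discrete regression with a scalar slope, this can fail for every choice of approximation. Take logistic regression with a non-zero slope, an intercept that is zero or conditioned out, and bounded covariates with distinct subset sums and non-vanishing variance. The limit is then half-normal. This is the largest departure from normality that a Gaussian contour allows, and equal-tailed 95\% credible intervals have limiting coverage 47.5\%. Next take a canonical regression with finitely many response values, non-constant base weights, and iid covariates having a compactly supported density of bounded variation. The limit is then skew-normal, with a shape given explicitly by the Fisher information, entropy and varentropy. In these latter models the Bernstein--von Mises property holds if and only if the entropy is stationary at the true parameter.
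\end{abstract}

\section{Introduction}
\label{S:intro}

An {\em inferential model} (IM) quantifies uncertainty about a parameter without a prior and with exact frequentist calibration \citep{ml}. In its current form, the output is a possibility measure. For those who want a probability distribution, \citet{reim} proposes to report an {\em inner probabilistic approximation} of that possibility measure. With continuous data, the user decides how to spread mass over each level set of the IM's contour. The even choice converts the possibilistic Bernstein--von Mises theorem of \citet{mw} into an ordinary one. For smooth models, \citet{raner} relates such approximations to generalized fiducial distributions.

\citet{mp} carry this proposal over to discrete data and a scalar parameter. Here the contour has jumps and skips whole intervals of levels, as \citet{tz} had shown for a broad class of two-sided p-value functions. Martin and Patel construct an approximation that places the skipped mass on atoms. They also state a Bernstein--von Mises theorem for iid samples, arguing that the map from contour to approximation is continuous at the Gaussian contour, and they name categorical regression as a next application.

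How far can this efficiency claim be extended? We answer the question for regression with a scalar slope and continuous covariates. In these models the skipped levels remove almost all of the user's freedom. Every inner probabilistic approximation has the same limit, and that limit is usually not Gaussian. There are three contributions.

First, Section~\ref{SS:half} treats finite exponential families with constant base weights, a non-zero parameter, and a one-to-one, asymptotically Gaussian sufficient statistic of growing variance. Exact conditional logistic regression is the main example. The contour converges uniformly to the Gaussian contour, but the approximation puts asymptotically all of its mass on one side of the maximum likelihood estimator. So no rule for choosing an inner probabilistic approximation is continuous at the Gaussian contour. Our observations are not identically distributed, so this is not a counterexample to the statement of Theorem~4 in \citet{mp}. It does refute the continuity on which their proof rests.

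Second, Section~\ref{SS:skew} contains our main result. It covers canonical regression with a finite response, non-constant base weights, and iid covariates whose density has compact support and bounded variation. The limit is the skew-normal law of \citet{azz}, with density $2\varphi(z)\Phi(\lambda z)$ and
\[ \lambda = \frac{2\sqrt2\,\dot H}{(IV-\dot H^2)^{1/2}}. \]
Here $I$ is the Fisher information, $\dot H$ the derivative of the entropy, and $V$ the varentropy. Skew-normal laws also appear in refinements of the Bayesian Bernstein--von Mises theorem \citep{dps}, but the skewness there vanishes as $n\to\infty$. Here it persists.

Third, Section~\ref{S:fiducial} gives the limiting coverage of the resulting credible bounds. It also shows that a Gaussian limit can be recovered by coarsening the contour. Section~\ref{S:discuss} concludes, and the proofs are in the Appendix.

\section{Background}
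\label{S:background}

\subsection{Possibilistic IMs}

Let the data $X$ have mass function $p_\theta$, with $\theta\in\RR$ and true value $\Theta$. The relative likelihood is $R(x,\theta)=p_\theta(x)/\sup_\vartheta p_\vartheta(x)$, and the IM's contour is
\[ \pi_x(\theta)=\prob_\theta\{R(X,\theta)\le R(x,\theta)\}. \]
This is a p-value, so its upper level sets are confidence sets. It equals 1 at the maximum likelihood estimator $\hat\theta_x$, but it need not be monotone on either side. Like \citet{mp}, we work with its least unimodal majorant,
\[ \bar\pi_x(\theta)=\sup_{\vartheta\ge\theta}\pi_x(\vartheta)\quad(\theta\ge\hat\theta_x),\qquad
\bar\pi_x(\theta)=\sup_{\vartheta\le\theta}\pi_x(\vartheta)\quad(\theta\le\hat\theta_x). \]
In our models $\hat\theta_x$ exists with probability tending to 1, and we ignore the remaining data sets.

\subsection{Inner probabilistic approximations}

An {\em inner probabilistic approximation} is a probability measure $\Q_x$ on $\RR$ such that
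\begin{equation}
\label{eq:inner}
\Q_x\{\vartheta:\bar\pi_x(\vartheta)\le\bar\pi_x(\theta)\}=\bar\pi_x(\theta),\quad\theta\in\RR.
\end{equation}
This is the definition in \citet{mp}, which builds on \citet{dubois}. Our results hold for any measurable choice of solutions to \eqref{eq:inner}, including the one that Martin and Patel construct.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\gamma(z)=2\Phi(-|z|)$ for the Gaussian contour. Given a scale $\sigma_n$, let $F_n$ be the distribution function of
\[ Z=\sigma_n(\vartheta-\hat\theta_x),\quad\vartheta\sim\Q_x. \]
By \eqref{eq:inner}, the $\Q_x$-probability of the tail beyond $\theta$ is at most $\bar\pi_x(\theta)$. So if $\bar\pi_x(\hat\theta_x+z/\sigma_n)\to\gamma(z)$, then
\begin{equation}
\label{eq:trivial}
|F_n(z)-\Phi(z)|\le\Phi(-|z|)+o(1).
\end{equation}
The Bernstein--von Mises property says that the term $\Phi(-|z|)$ can be dropped. We will see that, in general, it cannot be reduced at any $z$.

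\section{Limits of the probabilistic approximation}
\label{S:main}

\subsection{Setup and overview}

Consider a sequence of exponential families on finite sample spaces,
\begin{equation}
\label{eq:family}
p_\theta(y)\propto b(y)\,e^{\theta S(y)},\qquad b(y)>0,
\end{equation}
with the index $n$ suppressed. Put $T(y)=\{S(y)-\E_\Theta S\}/\sigma_n$ and $K(h)=\log\E_\Theta e^{hT}$. The basic condition is the following.
\begin{itemize}
\item[(A)] $S$ is one-to-one, $\sigma_n\to\infty$, and $K(h)\to h^2/2$ for every $h\in\RR$.
\end{itemize}
In regression, $S(y)=\sum_ic_iy_i$, which is one-to-one for almost all covariate vectors. Under (A), the contour has the usual limit:
\begin{equation}
\label{eq:pbvm}
\sup_z|\bar\pi_X(\hat\theta_X+z/\sigma_n)-\gamma(z)|\to0\quad\text{in probability};
\end{equation}
see Lemma~\ref{lem:contour}. This determines the limiting law of $|Z|$, so only the sign of $Z$ is in question.

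The mechanism that determines the sign is as follows. Between jumps, the slope of the contour measures the bias of the likelihood ratio test, which is asymptotically zero. Each side of the contour is therefore nearly a staircase. It has one step for each data set $y$, of height comparable to $p_\Theta(y)$. Equation~\eqref{eq:inner} sends the mass of a skipped level to the next attained level above it. If one staircase is much finer than the other, then that next level nearly always belongs to the finer one. So the mass goes to the side where individual data sets are less probable, which tends to be the side of higher entropy.

\subsection{Case: constant base weights}
\label{SS:half}

When $b$ is constant, $p_\Theta(y)$ is proportional to $\exp\{\Theta\sigma_nT(y)\}$. At $z$ standard errors from the mode, the step heights on the two sides differ by a factor of $\exp\{(4z+o(1))|\Theta|\sigma_n\}$. The side facing the origin is finer at every level.

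\begin{thm}
\label{thm:half}
Suppose that {\em (A)} holds, $b$ is constant, and $\Theta\ne0$. Let $F$ be the distribution function of $-\sgn(\Theta)|N|$, where $N\sim\nm(0,1)$. Then, for every choice of inner probabilistic approximations, $\sup_z|F_n(z)-F(z)|\to0$ in probability.
\end{thm}

Since $|F(z)-\Phi(z)|=\Phi(-|z|)$, the bound \eqref{eq:trivial} is attained at all $z$ simultaneously. The theorem covers the standard exact analysis of simple logistic regression, in which the intercept is removed by conditioning \citep[e.g.,][]{mehta}.

\begin{cor}
\label{cor:logistic}
Let $X_1,\ldots,X_n$ be independent Bernoulli variables with log odds $\omega+\Theta c_i$, where $\Theta\ne0$. Suppose that the covariates are uniformly bounded, their sample variance is bounded away from zero, and their $2^n$ subset sums are distinct. Then \eqref{eq:pbvm} and the conclusion of Theorem~\ref{thm:half} hold, with $1/\sigma_n$ the usual asymptotic standard error, in each of two cases:
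\begin{itemize}
\item[(i)] $\omega$ is known to be zero;
\item[(ii)] $\omega$ is arbitrary and the IM is built from the conditional model given $\sum_iX_i$.
\end{itemize}
\end{cor}

\subsection{Case: non-constant base weights}
\label{SS:skew}

If $b$ is not constant, then data sets with nearly equal values of $S$ can have very different probabilities. Both staircases then mix coarse and fine steps. We consider independent responses $X_i\in\{0,\ldots,m\}$, $m\ge1$, with mass functions
\begin{equation}
\label{eq:glm}
f_\theta(k\mid c_i)=\frac{b_k\,e^{\theta c_ik}}{\sum_{l=0}^mb_l\,e^{\theta c_il}},\qquad b_0,\ldots,b_m>0.
\end{equation}
Binomial regression with known intercept $\omega$ corresponds to $b_k=\binom mk e^{\omega k}$. The IM is built conditionally on the covariates. We assume the following.
\begin{itemize}
\item[(B)] The $b_k$ are not all equal. The covariates are iid with a density $\varrho$ that has compact support and bounded variation.
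\end{itemize}
Define the entropy $H(\theta)=-\E_\theta\log f_\theta(X_1\mid c_1)$, and write $H$ and $\dot H$ for its value and derivative at $\Theta$. The Fisher information and the varentropy are
\[ I=\E\,\var_\Theta(c_1X_1\mid c_1),\qquad V=\E\,\var_\Theta\{\log f_\Theta(X_1\mid c_1)\mid c_1\}. \]
Take $\sigma_n=(nI)^{1/2}$.

The central limit theorem shows that the logarithm of the step height at a random level is Gaussian on each side, on the scale $n^{1/2}$. The difficult part is to show that the two sides are asymptotically independent. This concerns the relative position of exponentially small steps, with the covariates and the observed data held fixed.

\begin{thm}
\label{thm:skew}
In model \eqref{eq:glm} under {\em (B)}, we have $IV>\dot H^2$ and \eqref{eq:pbvm} holds. For every choice of inner probabilistic approximations,
\[ \sup_z\Bigl|F_n(z)-\int_{-\infty}^z2\varphi(u)\Phi(\lambda u)\,du\Bigr|\to0,\qquad\lambda=\frac{2\sqrt2\,\dot H}{(IV-\dot H^2)^{1/2}}, \]
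in probability under the joint law of covariates and responses. In particular, the Bernstein--von Mises property holds if and only if $\dot H=0$.
\end{thm}

We make two remarks. First, $H(\cdot)$ is real analytic, positive, and tends to zero at infinity. The Gaussian limit therefore occurs only at isolated values of $\Theta$. Second, $\dot H/(IV)^{1/2}$ is the correlation between the score and the conditionally centered negative log-probability. For equal $b_k$ and $\Theta\ne0$ it equals $-\sgn(\Theta)$, so Theorem~\ref{thm:half} supplies the endpoints $\lambda=\pm\infty$.

\begin{ex}
Take Bernoulli responses with known intercept $\omega>0$, and suppose that the covariate has no effect, so $\Theta=0$. With $v=\var(X_1)$, we get $I=v\,\E c_1^2$, $V=\omega^2v$ and $\dot H=-\omega v\,\E c_1$. Hence $\lambda=-2\sqrt2\,\E c_1/\var(c_1)^{1/2}$, whatever the size of $\omega$. For $\unif(0,1)$ covariates, $\lambda=-2\sqrt6$, and about 93.6\% of the limiting mass lies below the maximum likelihood estimator.
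\end{ex}

\section{Consequences for the fiducial argument}
\label{S:fiducial}

Level sets of the contour remain exact confidence sets, since they do not involve the sign of $Z$. Quantiles and one-sided probabilities do involve it, and these are among the main reasons to want a distribution.

\begin{cor}
\label{cor:coverage}
In the setting of either theorem, let $F$ be the limiting distribution function. For $u\in(0,1)$, the $u$-quantile of $\Q_X$ exceeds $\Theta$ with probability tending to $\Phi\{F^{-1}(u)\}$. In the half-normal case, the equal-tailed $100(1-\alpha)\%$ credible interval has limiting coverage $(1-\alpha)/2$.
\end{cor}

No other solution of \eqref{eq:inner} can repair this, so a repair has to change the contour or the definition. A small change to the contour is enough. By \eqref{eq:pbvm}, there are integers $N_n\to\infty$ such that all jumps of $\bar\pi_X$ are below $1/N_n$ with probability tending to 1. The rounded contour $\lceil N_n\bar\pi_X\rceil/N_n$ dominates $\pi_X$, so it is still valid. On the event just described, it takes each value $1/N_n,2/N_n,\ldots,1$ on both sides of the mode. Put mass $1/(2N_n)$ at one point for each value and each side. The result satisfies \eqref{eq:inner} for the rounded contour, and by \eqref{eq:pbvm} its limit is $\nm(0,1)$.

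\section{Conclusion}
\label{S:discuss}

An inner probabilistic approximation of a discrete-data contour depends on which levels are attained on which side of the mode. Uniform convergence of the contour says nothing about this. In the regression models studied here, the sides are determined by the entropy of the data, and the limit is half-normal or skew-normal. The half-normal case shows that \eqref{eq:trivial} is the best bound of its kind that follows from a possibilistic Bernstein--von Mises theorem.

Our proofs need a scalar parameter, a finite sample space, and a one-to-one sufficient statistic. They do not cover Poisson responses, covariates rounded to a fixed grid, or constant base weights at $\Theta=0$. We expect the formula for $\lambda$ to hold for Poisson regression, but we have not proved this.

\appendix

\section{Technical details}

The letter $C$ denotes a positive constant that may change between occurrences. It may depend on the model and on a truncation level $M$, but not on $n$. For $U\subseteq\RR$, $|U|$ is its Lebesgue measure.

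\subsection{The steps of the contour}

Assume (A), and use the local parameter $h=\sigma_n(\theta-\Theta)$. The mass function is $p^h(y)=p(y)e^{hT(y)-K(h)}$, where $p=p_\Theta$. Fix $x$, put $t=T(x)$, and drop the subscript $x$. Let $K^*$ be the convex conjugate of $K$, which is finite and strictly convex on $[\min T,\max T]$. The maximum likelihood estimator is $\hat h=(K^*)'(t)$, and
\[ \log R(y,h)=hT(y)-K(h)-K^*(T(y)). \]
A data set $y\ne x$ ties with $x$ at the single point
\begin{equation}
\label{eq:tie}
h_y=\frac{K^*(T(y))-K^*(t)}{T(y)-t}=\int_0^1(K^*)'\{t+r(T(y)-t)\}\,dr,
\end{equation}
which increases strictly with $T(y)$. Say that $y$ is {\em on the right} if $T(y)>t$, and {\em on the left} otherwise. For $h\ge\hat h$,
\begin{equation}
\label{eq:stair}
\pi(h)=1-\sum_{y:\,\hat h<h_y<h}p^h(y).
\end{equation}
Thus $\pi$ takes the value $a(y)=\pi(h_y)$ at $h_y$ and then drops by $d(y)=p^{h_y}(y)$. The corresponding {\em step} of the majorant is the interval of levels $G(y)=(\bar\pi(h_y+),\bar\pi(h_y)]$. Definitions on the left are symmetric.

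We have $\bar\pi(h_y)=\max\{a(y),\bar\pi(h_y+)\}$ and $\bar\pi(h_y+)\ge a(y)-d(y)$. So a non-empty step has upper endpoint $a(y)$ and length at most $d(y)$. On each side, the steps are disjoint and ordered by $T$. Let $y^+(\alpha)$ and $y^-(\alpha)$ be the data sets on the right and on the left whose steps contain $\alpha$, when they exist. Finally, let $z(\alpha)=\Phi^{-1}(1-\alpha/2)$, and let $A\sim\unif(0,1)$ be independent of the data.

\begin{lem}
\label{lem:contour}
Put $z_y=\{T(y)-t\}/2$. For each $M$, the following hold uniformly over $x\ne y$ with $|T(x)|,|T(y)|\le M$.
\begin{itemize}
\item[(a)] $\hat h=t+o(1)$ and $\sup_h|\bar\pi(h)-\gamma(h-\hat h)|\to0$.
\item[(b)] $a(y)=\gamma(z_y)+o(1)$ and $d(y)=\{1+o(1)\}\,p(y)\,\varphi(z_y)/\varphi(T(y))$.
\item[(c)] $\sum_{w\ne x:\,|T(w)|\le M}\{d(w)-|G(w)|\}\to0$.
\item[(d)] $y^\pm(A)$ exist with probability tending to $1$, and $T(y^\pm(A))=t\pm2z(A)+o_P(1)$.
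\end{itemize}
\end{lem}

\begin{proof}
By convexity, $K(h)\to h^2/2$, $K'(h)\to h$ and $(K^*)'(u)\to u$ locally uniformly. Hence $\hat h=t+o(1)$ and $h_y=t+z_y+o(1)$. Also, uniformly for bounded $h$, the law of $T-h$ under $p^h$ tends to $\nm(0,1)$ and has bounded exponential moments.

For bounded $h$, the sum in \eqref{eq:stair} runs over $t<T(y)<2h-t+o(1)$. This interval is asymptotically symmetric about $h$. So $\pi(h)=\gamma(h-t)+o(1)$ and, between jumps,
\begin{equation}
\label{eq:flat}
\pi'(h)=-\sum_{y:\,\hat h<h_y<h}\{T(y)-K'(h)\}\,p^h(y)=o(1),
\end{equation}
both locally uniformly. The left side is the same. Part (b) follows, since $e^{hT-h^2/2}=\varphi(T-h)/\varphi(T)$.

Chernoff's bound on each tail gives $\pi(h)\le2R(x,h)$. The function $R(x,\cdot)$ is unimodal and $R(x,\hat h+z)\to e^{-z^2/2}$. So the convergence of $\pi$ is uniform on $\RR$, and (a) follows.

For $\hat h\le h<h'$ with no jump in $[h,h']$, we have $0\le\bar\pi(h)-\bar\pi(h')\le\sup_{[h,h']}\pi-\pi(h')$. By \eqref{eq:flat}, the descents of $\pi$ and $\bar\pi$ over $[\hat h,\hat h+M+1]$ therefore equal the sums of their jumps, up to $o(1)$. The two descents differ by $o(1)$, and each $d(w)-|G(w)|$ is non-negative. This proves (c).

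For any $M'>M$, parts (b) and (c) at level $M'$ give
\[ \sum_{y:\,t<T(y)\le M'}|G(y)|=\int_t^{M'}\varphi\Bigl(\frac{u-t}2\Bigr)du+o(1)=1-\gamma\Bigl(\frac{M'-t}2\Bigr)+o(1). \]
Since $T$ has a continuous limit law, $\max_yp(y)\to0$. So every point of such a step $G(y)$ equals $\gamma(z_y)+o(1)$. Letting $M'\to\infty$ proves (d).
\end{proof}

Part (a) and tightness of $T(X)$ give \eqref{eq:pbvm}. The next lemma says that the finer side receives the mass.

\begin{lem}
\label{lem:side}
Let $|t|\le M$, and let $\Q$ satisfy \eqref{eq:inner}. Then $Z$ can be coupled with $A$ so that $|Z|=z(A)+o_P(1)$ and, for any positive thresholds with $\eps_n'/\eps_n\to0$,
\[ \prob\{p(y^-(A))\ge\eps_n,\ p(y^+(A))\le\eps_n',\ Z\le0\}\to0. \]
The same holds with the sides exchanged. The convergence is uniform in $x$ and $\Q$.
\end{lem}

\begin{proof}
For $\alpha\in(0,1)$, the set $\{\bar\pi\ge\alpha\}$ is a compact interval. The minimum $\alpha^\uparrow$ of $\bar\pi$ on it is attained at an endpoint. The law of $A^\uparrow$ and the law of $\bar\pi$ under $\Q$ are both carried by the range of $\bar\pi$. Both distribution functions equal the identity on that range, so the laws coincide. We can therefore arrange that $\bar\pi(\hat h+Z)=A^\uparrow$. By Lemma~\ref{lem:contour}(a), $A^\uparrow=A+o(1)$, and hence $|Z|=z(A)+o_P(1)$.

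If $y^\pm=y^\pm(A)$ exist and $Z\le0$, then
\[ A\le a(y^-)\le\bar\pi(\hat h+Z)=A^\uparrow\le a(y^+)<A+d(y^+). \]
Suppose also that $|T(y^+)|\le M'$ and $p(y^+)\le\eps_n'$. Then $A$ lies within $C\eps_n'$ of $a(y^-)$, where $C$ depends on $M'$. At most $1/\eps_n$ data sets have probability at least $\eps_n$. So this part of the event has probability at most $C\eps_n'/\eps_n$. Now let $n\to\infty$ and then $M'\to\infty$, using Lemma~\ref{lem:contour}(d).
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:half} and the corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
By symmetry take $\Theta>0$, and by tightness take $|t|\le M$. We have $p(y)=p(x)\exp[\Theta\sigma_n\{T(y)-t\}]$. Fix $\eta>0$. On $\{z(A)>\eta\}$, outside an event of vanishing probability, Lemma~\ref{lem:contour}(d) gives
\[ p(y^+(A))\ge p(x)e^{\Theta\sigma_n\eta},\qquad p(y^-(A))\le p(x)e^{-\Theta\sigma_n\eta}. \]
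By Lemma~\ref{lem:side}, $\prob\{z(A)>\eta,\,Z\ge0\}\to0$. Since $\eta$ is arbitrary, $Z=-z(A)+o_P(1)$, and $z(A)$ has the law of $|N|$. The limit is continuous, so the distribution functions converge uniformly.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logistic}]
Both models have the form \eqref{eq:family}, with constant $b$ and one-to-one $S(y)=\sum_ic_iy_i$. The variances $v_i=\var(X_i)$ are bounded away from zero. In case (ii), adding a constant to the covariates leaves the conditional model unchanged, so we center them to make $\sum_ic_iv_i=0$. In both cases $\sigma_n^2=\sum_ic_i^2v_i$ is of order $n$. A Taylor expansion shows that the unconditional $K(h)$ equals $h^2/2+O(n^{-1/2})$. This proves case (i).

In case (ii), put $W=\sum_iX_i$, and keep the unconditional $T$, $K$ and tilted laws $\prob^h$. Then
\[ \E(e^{hT}\mid W=k)=e^{K(h)}\,\prob^h(W=k)/\prob^0(W=k). \]
Because of the centering, tilting changes the mean of $W$ by $O(1)$. It changes the variance by $O(n^{1/2})$. A sum of independent Bernoulli variables with mean $\mu$ and variance $s^2$ satisfies $\sup_k|s\,\prob(W=k)-\varphi((k-\mu)/s)|\le C/s$; see \citet{pitman}. So the ratio above tends to 1 uniformly for $|k-\E W|\le Mn^{1/2}$. Along every such sequence of $k$, it follows that $\E(T\mid W=k)\to0$ and that the conditional models satisfy (A). Apply Theorem~\ref{thm:half} and let $M\to\infty$.
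\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
In local coordinates the true value is 0 and the quantile is $\hat h+F^{-1}(u)+o_P(1)$. Since $\hat h$ is asymptotically $\nm(0,1)$, the first claim follows. In the half-normal case, $\Phi\{F^{-1}(u)\}$ equals $u/2$ or $(1+u)/2$, according to the sign of $\Theta$. Take the difference between $u=1-\alpha/2$ and $u=\alpha/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:skew}}

The proof has three parts. We first show that fine steps are evenly spread among the levels that coarser steps leave uncovered. We then show that the two steps at a typical level have different orders of magnitude. Together these facts force independence.

\subsubsection{Notation}

Let $c=(c_1,\ldots,c_n)$. Given $c$, let $X,Y,Y'$ be independent data sets with mass function $p$. Define
\[ J(y)=-n^{-1/2}\{\log p(y)+nH\},\qquad\zeta_n=\E\{J(Y)\mid c\},\qquad\delta_k=e^{-nH-k\sqrt n}. \]
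Thus $J(y)>k$ if and only if $p(y)<\delta_k$. Write $J^\pm(\alpha)=J(y^\pm(\alpha))$, set to zero where it is undefined.

Differentiating the entropy gives $\dot H=\E\,\cov\{c_1X_1,-\log f_\Theta(X_1\mid c_1)\mid c_1\}$. Put $\beta=\dot H/I^{1/2}$ and $\tau^2=V-\beta^2$. Then
\[ \tau^2=\min_{r\in\RR}\E\,\var(\log b_{X_1}+rc_1X_1\mid c_1). \]
If this were zero, then $\log b_k+rc_1k$ would almost surely be constant in $k$. Since $c_1$ is non-degenerate, that forces $r=0$ and equal $b_k$. So $\tau>0$, that is, $IV>\dot H^2$.

Let $I_n=n^{-1}\var(S\mid c)$. Then $K(h)=(I_n/I)h^2/2+O(n^{-1/2})$, and $S$ is almost surely one-to-one. Lemmas~\ref{lem:contour} and~\ref{lem:side} therefore hold uniformly over bounded covariates with $n^{1/2}|I_n-I|\le M$. The variables $n^{1/2}(I_n-I)$, $\zeta_n$ and $t=T(X)$ are tight. In particular, \eqref{eq:pbvm} holds.

Define a random measure and a random function by
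\[ \mu_k(\cdot)=\prob\{T(Y)\in\cdot\,,\ J(Y)>k\mid c\},\qquad g_k(u)=\varphi(u)\,\Phi\Bigl(\frac{\zeta_n+\beta u-k}\tau\Bigr). \]
By the central limit theorem given $c$, $\mu_k(B)-\int_Bg_k\to0$ in probability, uniformly over intervals $B$. Combine this with Lemma~\ref{lem:contour} and substitute $u=t\pm2z(\alpha)$. For each interval $U\subseteq(0,1)$ we get
\begin{equation}
\label{eq:marginal}
|U\cap\{J^\pm>k\}|=\int_U\bar F^\pm_\alpha(k)\,d\alpha+o_P(1),\qquad
\bar F^\pm_\alpha(k)=\Phi\Bigl(\frac{\zeta_n+\beta\{t\pm2z(\alpha)\}-k}\tau\Bigr).
\end{equation}

Fix $\kappa>0$ such that every value of $(X_1,Y_1,Y_1')$ has probability at least $2\kappa$. Say that $y$ is {\em remote from} $x$ if $(x_i,y_i)=(m,0)$ for at least $\kappa n$ indices $i$.

\subsubsection{Fine steps are evenly spread}

The approximation of $\mu_k$ by $g_k$ persists at exponentially small scales. The second-moment method used to show this is familiar from random number partitioning \citep{bcp,bcmn} and from hashing by subset sums \citep{in}. The scale $\delta_k$ is the one found in second-order randomness extraction \citep{hayashi}.

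\begin{lem}
\label{lem:local}
\begin{itemize}
\item[(a)] For all $\eta>0$ and all events $E$ determined by $(X,Y,Y')$,
\[ \prob\{0<|T(Y)-T(X)|\le\eta\}\le C\eta,\quad\prob\{0<|T(Y)-T(X)|\le\eta,\,E\}\le Cn^{1/2}\eta\,\prob(E). \]
\item[(b)] Fix $k$ and a bounded interval $B$. If $\Delta\to0$ is non-random and $\delta_k/\Delta\to0$, then
\[ \Delta^{-1}\mu_k(t+\Delta B)-|B|\,g_k(t)\to0\quad\text{in probability}. \]
This remains true if $\mu_k$ counts only the data sets remote from $X$.
\end{itemize}
\end{lem}

\begin{proof}
Write $(Y^0,Y^1,Y^2)=(X,Y,Y')$. For $q\in\{1,2\}$, put
\[ D=\bigl(T(Y^r)-T(Y^0)\bigr)_{r=1}^q=\sigma_n^{-1}\sum_ic_ie_i,\qquad e_i=(Y_i^r-Y_i^0)_{r=1}^q. \]
Given the three data sets, the $c_i$ are independent. Their densities belong to a fixed finite collection, each member of which has bounded variation. If the integer vectors $e_i$ span $\RR^q$, then using just $q$ of the covariates shows that $D$ has conditional density at most $Cn^{q/2}$.

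Call a block of indices {\em rich} if each value of $(X_i,Y_i,Y_i')$ occurs in at least a fraction $\kappa$ of it. A fixed block of size at least $\eps n$ is rich except with exponentially small probability. The characteristic functions of the conditional densities are bounded in modulus by $(1+s^2/C)^{-1/2}$. In a rich block, each unit vector occurs at least $\kappa\eps n$ times among the $e_i$. For large $n$, the block's contribution to $D$ therefore has characteristic function bounded by $\prod_r(1+s_r^2/C_\eps)^{-2}$. By Fourier inversion, its conditional density is bounded and Lipschitz, with constants depending on $\eps$ but not on $n$. These facts with $q=1$ prove (a).

For (b), let $\mathcal R$ be the event that $Y^1,\ldots,Y^q$ are distinct and remote from $Y^0$. Its complement has exponentially small probability. On $\mathcal R$ the $e_i$ span $\RR^q$. Indeed, if $Y^2-Y^0=s(Y^1-Y^0)$, then remoteness forces both $s$ and $1/s$ to lie in $(0,1]$, so $Y^1=Y^2$.

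Let $U=(\zeta_n,T(Y^0),J(Y^1),\ldots,J(Y^q))$. The pair $(U,D)$ is a normalized sum of bounded, centered, iid vectors. By the central limit theorem, $\zeta_n$ and the pairs $(T(Y^r),J(Y^r))$ converge jointly to $\zeta$ and $(T_r,\zeta+\beta T_r+\tau N_r)$. Here $\zeta$ is centered normal, the $T_r$ and $N_r$ are standard normal, and all are independent. We claim that, for bounded Lipschitz $\psi$ and any $\Delta\to0$,
\begin{equation}
\label{eq:semilocal}
\begin{split}
\ell_n(\Delta)&:=\Delta^{-q}\,\E\{\psi(U);\,D\in\Delta B^q,\,\mathcal R\}\\
&\to|B|^q\,\E\bigl[\varphi(T_0)^q\,\psi\bigl(\zeta,T_0,(\zeta+\beta T_0+\tau N_r)_{r=1}^q\bigr)\bigr].
\end{split}
\end{equation}
To see this, split the indices into the first $\lceil\eps n\rceil$ and the rest, with $\eps<1/3$. Write $U=U_1+U_2$ accordingly, and define $\ell_n'$ like $\ell_n$ but with $\psi(U_2)$. By the bound $Cn^{q/2}$, the event that either block is not rich contributes $o(1)$, uniformly in $\Delta$.

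Integrating first over the covariates of the second block gives
\[ |\ell_n(\Delta)-\ell_n'(\Delta)|\le C\,\E|U_1|+o(1)\le C\eps^{1/2}+o(1), \]
uniformly in $\Delta$, with $C$ free of $\eps$. Integrating first over those of the first block, and using the Lipschitz density, gives $|\ell_n'(\Delta)-\ell_n'(\Delta_0)|\le C_\eps\Delta_0+o(1)$ for $\Delta\le\Delta_0$. For fixed $\Delta_0$, the central limit theorem evaluates $\lim_n\ell_n(\Delta_0)$. Letting $\Delta_0\to0$ and then $\eps\to0$ proves \eqref{eq:semilocal}. Since $\tau>0$, approximation from above and below lets us multiply a non-negative $\psi$ by the indicators of $\{J(Y^r)>k\}$.

Let $W_n$ be $\Delta^{-1}\mu_k(t+\Delta B)$ restricted to remote data sets, and let $\Gamma_0=\lim_n\E\,g_k(t)^2$. By \eqref{eq:semilocal} with $q=1$, $\E W_n=O(1)$ and $\E\{W_ng_k(t)\}\to|B|\Gamma_0$. With $q=2$, the off-diagonal part of $\E W_n^2$ tends to $|B|^2\Gamma_0$. The diagonal part is at most $(\delta_k/\Delta)\E W_n\to0$. Hence $\E\{W_n-|B|g_k(t)\}^2\to0$.

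Finally, $X$ itself contributes at most $\delta_k/\Delta$ to the unrestricted quantity. By (a), the other non-remote data sets contribute $o(1)$ in mean.
\end{proof}

\begin{lem}
\label{lem:spread}
Fix $j_0<j<k$. Uniformly over all unions $U$ of at most $2/\delta_{j_0}$ subintervals of $(0,1)$, which may depend on $(c,X)$,
\[ |U\cap\{J^\pm>k\}|=\int_{U\cap\{J^\pm>j\}}\frac{\bar F_\alpha^\pm(k)}{\bar F_\alpha^\pm(j)}\,d\alpha+o_P(1). \]
\end{lem}

\begin{proof}
Cut the $T$-axis into cells $\Lambda$ of length $\Delta=\delta_{(j_0+j)/2}$. Let $\nu_k$ be the measure with density $g_k$. We first show that
\begin{equation}
\label{eq:cells}
\sum_\Lambda|\mu_k(\Lambda)-\nu_k(\Lambda)|=o_P(1),\quad\text{and likewise with $j$ in place of $k$.}
\end{equation}
The cell $\Lambda_X$ containing $t$ equals $t+\Delta B$ for a random unit interval $B\subset[-1,1]$. Bracket $B$ using a finite family of fixed intervals and apply Lemma~\ref{lem:local}(b). Since $1/g_k(t)$ is tight, this gives $\mu_k(\Lambda_X)/\nu_k(\Lambda_X)\to1$ in probability. Therefore
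\[ \sum_\Lambda\{\mu_k(\Lambda)-\nu_k(\Lambda)\}_+=\E\Bigl[1\{J(X)>k\}\Bigl\{1-\frac{\nu_k(\Lambda_X)}{\mu_k(\Lambda_X)}\Bigr\}_+\Bigm|c\Bigr]=o_P(1). \]
The total masses of $\mu_k$ and $\nu_k$ differ by $o_P(1)$, so \eqref{eq:cells} follows. The argument for $j$ is identical.

Consider the right side. Both integrands in the lemma are at most 1. By Lemma~\ref{lem:contour}(d), we may restrict to steps of data sets with $t<T\le M$ and let $M\to\infty$ at the end. To each cell attach the convex hull of its steps. These hulls are disjoint, so at most $4/\delta_{j_0}$ of them contain an endpoint of an interval of $U$. The corresponding cells have total length at most $4\Delta/\delta_{j_0}\to0$. By \eqref{eq:cells} and Lemma~\ref{lem:contour}(b), they contribute $o_P(1)$ to both sides.

Every other hull lies inside $U$ or outside it. Let $E$ be the union of the cells whose hulls lie inside, intersected with $(t,M]$. Put $\chi(u)=\varphi((u-t)/2)/\varphi(u)$. By Lemma~\ref{lem:contour}(b,c), the two sides of the lemma are, up to $o_P(1)$,
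\[ \int_E\chi\,d\mu_k\qquad\text{and}\qquad\int_E\chi\,\frac{g_k}{g_j}\,d\mu_j. \]
By \eqref{eq:cells}, both equal $\int_E\chi g_k\,du+o_P(1)$. None of the error bounds depends on $U$. The left side is the same.
\end{proof}

\subsubsection{The two sides rarely tie}

Lemma~\ref{lem:spread} does not exclude the possibility that steps of similar height line up across the mode. That would act like the common shock in the model of \citet{mo}. We exclude it by a tiny change of the covariates. The change barely affects their law, but it slides the two staircases in opposite directions.

\begin{lem}
\label{lem:ties}
Under the joint law of $(c,X,A)$,
\[ \lim_{\eps\to0}\limsup_{n\to\infty}\prob\{|J^+(A)-J^-(A)|\le\eps\}=0. \]
\end{lem}

\begin{proof}
Fix $M>1$ and $\eps\in(0,1/4)$. Constants below do not depend on $\eps$. Let $\Omega_M$ be the set of $(c,x,y)$ for which
\[ |T(x)|,\quad|T(y)|,\quad|T(y)-T(x)|^{-1},\quad|\zeta_n|,\quad n^{1/2}|I_n-I| \]
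are all at most $M$. On $\Omega_{2M}$, the ratio $d(y)/p(y)$ lies between two positive constants.

\medskip\noindent{\em Step 1: the shift.} Put $\delta=\delta_M$, $L=\lfloor n^{-3}/\delta\rfloor$, $\eta=L\delta$ and $s=\delta n^{-1/2}$. For observed data $x$, define
\[ v_i=1\{x_i=m\},\qquad c^{(l)}=c+lsv,\qquad|l|\le2L. \]
A subscript $l$ means that a quantity is evaluated at $c^{(l)}$, with the data sets unchanged. Almost surely, $S$ is one-to-one at all of these covariates. Along the path, each $p(y)$ changes by a factor $1+o(1)$, each $J(y)$ changes by $o(1)$, and points of $\Omega_M$ stay in $\Omega_{2M}$.

Let $\mathcal D$ be the event that $\varrho(c_i+u)\ge(1-1/n)\varrho(c_i)$ for all $i$ and all $|u|\le n^{-3}$. Failure at index $i$ requires the variation of $\varrho$ on $[c_i-n^{-3},c_i+n^{-3}]$ to exceed $\varrho(c_i)/n$. Integrating over $c_i$ bounds the probability of this by $Cn^{-2}$, so $\prob(\mathcal D)\to1$. For fixed data sets the shift is a translation of $c$, and $(1-1/n)^{-n}\to e<3$. So for large $n$, every non-negative function $\psi$ of $(c,X,Y,Y')$ satisfies
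\begin{equation}
\label{eq:shift}
\E(\psi_l;\mathcal D)\le3\,\E\psi,\qquad|l|\le2L.
\end{equation}

\medskip\noindent{\em Step 2: one move.} Define $\xi=\sgn\{T(y)-T(x)\}\{a_1(y)-a_0(y)\}/\delta$, evaluated at $(c,X,Y)$. We claim that, for some $\kappa_1>0$ depending on $M$,
\begin{equation}
\label{eq:drift}
\E\{(\kappa_1-\xi)_+;\Omega_{2M}\}\to0,\qquad\E(|\xi|;\Omega_{2M})\le C.
\end{equation}
Write $a_l(y)=1-\prob^{(l)}(\mathcal A_l)$. Here $\mathcal A_l$ consists of the data sets strictly between $x$ and $y$ in the ordering by $S$. The law $\prob^{(l)}$ is the model at the value $\theta_l$ where $x$ and $y$ tie. Then
\begin{equation}
\label{eq:split}
a_0(y)-a_1(y)=\{\prob^{(1)}(\mathcal A_0)-\prob^{(0)}(\mathcal A_0)\}+\{\prob^{(1)}(\mathcal A_1)-\prob^{(1)}(\mathcal A_0)\}.
\end{equation}

Consider the first term. By \eqref{eq:tie}, $\theta_l$ is an average of solutions of $\E_\theta S=(1-r)S(x)+rS(y)$ over $r\in[0,1]$. One move changes each side of this equation by $O(ns)$. The derivative of $\E_\theta S$ is of order $n$ near $\Theta$. So $\theta_1-\theta_0=O(s)$, and $u_i=\theta_1c_i^{(1)}-\theta_0c_i=O(s)$. Expanding the likelihood ratio, the first term equals
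\[ \cov\Bigl(\sum_iu_iW_i,\ 1\{W\in\mathcal A_0\}\Bigr)+O(n^2s^2),\qquad W\sim\prob^{(0)}. \]
After centering, $(\delta^{-1}\sum_iu_iW_i,\,T(W))$ is a sum of independent terms of size $O(n^{-1/2})$. Its subsequential limits are centered Gaussian. The set $\mathcal A_0$ is an interval in $T$ that is asymptotically symmetric about the mean. By symmetry and uniform integrability, the first term is $o(\delta)$, uniformly on $\Omega_{2M}$.

The second term comes from data sets $w$ that change order with $x$ or with $y$. For these, $\prob^{(1)}(w)/p(w)$ lies between two positive constants. A data set $w\ne y$ can change order with $y$ only if
\[ |T(w)-T(y)|\le s\,|v^\top(w-y)|/\sigma_n. \]
By Hoeffding's inequality given $(c,X)$, we have $|v^\top(Y'-Y)|\le n^{3/4}$ except with probability $2e^{-\sqrt n/C}$. Apply Lemma~\ref{lem:local}(a) to the pair $(Y,Y')$. The expected mass of these data sets is at most $C\delta n^{-1/4}+C\delta n^{1/2}e^{-\sqrt n/C}=o(\delta)$.

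For the order with $x$, note that one move lowers $T(w)-T(x)$ by $s\,v^\top(x-w)/\sigma_n$. This amount lies in $[0,m\delta I^{-1/2}]$ for every $w$, and it is at least $\kappa\delta I^{-1/2}$ for remote $w$. So data sets cross $x$ only downwards. They leave $\mathcal A_0$ if $y$ is on the right and join it if $y$ is on the left. In both cases they add to $\xi$.

By Lemma~\ref{lem:local}(a), their expected mass is at most $C\delta$. By Lemma~\ref{lem:local}(b) with $\Delta=\delta$ and $k=M+1$, their mass is at least $\delta\{\kappa I^{-1/2}g_{M+1}(t)+o_P(1)\}$. Since $g_{M+1}(t)$ is bounded below on $\Omega_{2M}$, and this contribution to $\xi$ is never negative, \eqref{eq:drift} follows.

\medskip\noindent{\em Step 3: many moves.} Call $(c,x,y)\in\Omega_M$ {\em good} if
\begin{itemize}
\item[(i)] $\sgn\{T(y)-T(x)\}\{a_l(y)-a_0(y)\}\ge\kappa_1l\delta/2$ for $1\le l\le L$;
\item[(ii)] $|a_l(y)-a_0(y)|\le\eta\eps^{-1/2}$ for $1\le l\le L$;
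\item[(iii)] $|G_l(y)|\ge d_l(y)/2$ for at least three quarters of $l\in\{1,\ldots,L\}$.
\end{itemize}
Let $r=(\kappa_1-\xi)_+1_{\Omega_{2M}}$. Let $\iota$ be the indicator that $\sum_{0\le i<l}r_i>\kappa_1l/2$ for some $1\le l\le L$. On $\Omega_M$, failure of (i) implies $\iota=1$. The one-sided Hardy--Littlewood maximal inequality gives
\[ \sum_{0\le l<L}\iota_l\le\frac2{\kappa_1}\sum_{0\le i<2L}r_i. \]
Applying \eqref{eq:shift} to the function $\iota_l$ with shift $-l$ gives $\E(\iota;\mathcal D)\le3\E\iota_l$. Average over $l$ and use \eqref{eq:shift} again, to get
\[ \E(\iota;\mathcal D)\le3\prob(\mathcal D^c)+C\,\E r\to0. \]
By \eqref{eq:shift}, \eqref{eq:drift} and Markov's inequality, (ii) fails on $\Omega_M\cap\mathcal D$ with probability at most $C\eps^{1/2}$. By Lemma~\ref{lem:contour}(c), $\prob\{|G(Y)|<d(Y)/2,\,\Omega_{2M}\}\to0$. So by \eqref{eq:shift} and Markov's inequality, (iii) fails there with probability $o(1)$.

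Since $|G(y)|\le Cp(y)$ on $\Omega_M$, these bounds transfer from $Y$ to $y^\pm(A)$:
\begin{equation}
\label{eq:bad}
\prob\{(c,X,y^\pm(A))\text{ is in $\Omega_M$ but not good}\}\le C\eps^{1/2}+o(1).
\end{equation}

\medskip\noindent{\em Step 4: overlaps are brief.} Fix an interval $B\subset[-M,M]$ of length $2\eps$. Define
\[ \Psi(c,x,y,y')=\frac{|G(y)\cap G(y')|}{p(y)\,p(y')} \]
if $y$ is on the right, $y'$ is on the left, both $(c,x,y)$ and $(c,x,y')$ are good, and $J(y),J(y')\in B$. Otherwise put $\Psi=0$. Then $\E(\Psi;\mathcal D)$ is the probability that $\mathcal D$ occurs, both $y^\pm(A)$ are good, and both $J^\pm(A)$ lie in $B$.

Write $p^*=\max\{p(y),p(y')\}$. If $\Psi\ne0$, then
\[ \delta\le p^*\le\delta_{-M}=o(\eta),\qquad\Psi\le C/p^*,\qquad|a(y)-a(y')|\le Cp^*. \]
By (i), $l$ further moves increase $a(y)-a(y')$ by at least $\kappa_1l\delta$. Start from the earliest of the times $-L,\ldots,-1$ at which $\Psi\ne0$. At most $Cp^*/\delta$ of these times can have $\Psi\ne0$, so
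\begin{equation}
\label{eq:occupation}
\sum_{l=1}^L\Psi_{-l}\le C/\delta.
\end{equation}

Put $\eta'=\eta\eps^{-1/2}$, and let $B'$ be the half-open interval obtained by extending $B$ by $\eps$ at each end. Let $\mathcal E$ be the event that $Y$ is on the right, $Y'$ is on the left, $|a(Y)-a(Y')|\le3\eta'$, and each $w\in\{Y,Y'\}$ satisfies
\[ (c,X,w)\in\Omega_{2M},\qquad J(w)\in B',\qquad|G(w)|\ge d(w)/2. \]
If $\Psi\ne0$, then (ii) and (iii) show that $\mathcal E$ holds for at least half of the times $1,\ldots,L$. By \eqref{eq:shift} and \eqref{eq:occupation},
\begin{equation}
\label{eq:transport}
\E(\Psi;\mathcal D)\le\frac2L\sum_{l=1}^L\E\{\Psi\,(1_{\mathcal E})_l;\mathcal D\}\le\frac6L\sum_{l=1}^L\E(\Psi_{-l}1_{\mathcal E})\le\frac C\eta\,\prob(\mathcal E).
\end{equation}

\medskip\noindent{\em Step 5: the probability of $\mathcal E$.} We may assume that $|t|,|\zeta_n|\le2M$. A data set $w$ occurring in $\mathcal E$ has $p(w)\le C|G(w)|=o(\eta)$, and its step lies above some $\alpha_0>0$ depending on $M$. Put $U^\pm=\{\alpha\ge\alpha_0:J^\pm(\alpha)\in B'\}$. Cut $[\alpha_0,1]$ into intervals $\Lambda$ with lengths between $5\eta'$ and $10\eta'$. On $\mathcal E$, any point of $G(Y)$ and any point of $G(Y')$ lie in the same or in adjacent intervals. Hence
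\[ \prob(\mathcal E\mid c,X)\le C\sum_\Lambda\bigl(|U^+\cap\Lambda|^2+|U^-\cap\Lambda|^2\bigr). \]
There are only polynomially many $\Lambda$. Lemma~\ref{lem:spread} with $(j,k]=B'$ therefore gives
\[ |U^\pm\cap U|\le C_1\eps|U|+o_P(1), \]
uniformly over unions $U$ of them. Take $U$ to be the union of those $\Lambda$ with $|U^\pm\cap\Lambda|>2C_1\eps|\Lambda|$. It follows that $|U|=o_P(1)$. Also $\sum_\Lambda|U^\pm\cap\Lambda|^2\le C\eta'(\eps^2+|U|)$ and $|U|\le1$. So $\prob(\mathcal E)\le C\eta'\{\eps^2+o(1)\}$, and \eqref{eq:transport} gives $\E(\Psi;\mathcal D)\le C\eps^{3/2}+o(1)$.

There is a family of at most $C/\eps$ intervals $B$ such that any two points of $[1-M,M-1]$ within distance $\eps$ lie in a common member. Sum over this family and add \eqref{eq:bad}. The event in the lemma, restricted to $|J^\pm(A)|\le M-1$ and $(c,X,y^\pm(A))\in\Omega_M$, then has probability at most $C\eps^{1/2}+o(1)$. By \eqref{eq:marginal} and Lemma~\ref{lem:contour}(d), the limiting probability that the restriction fails tends to zero as $M\to\infty$. Let $\eps\to0$ and then $M\to\infty$.
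\end{proof}

\subsubsection{Identification of the limit}

Let $\Gamma_n$ be the conditional law of $(A,J^+(A),J^-(A))$ given $(c,X)$. By \eqref{eq:marginal}, the triples $(T(X),\zeta_n,\Gamma_n)$ are tight. Take a subsequential limit in distribution $(t,\zeta,\Gamma)$, and use Skorokhod's representation to treat the convergence as almost sure. From now on, $\bar F^\pm_\alpha$ is defined with the limiting $t$ and $\zeta$. The following statements hold almost surely.

By \eqref{eq:marginal}, the conditional survival functions of $J^\pm$ given $A=\alpha$ under $\Gamma$ are $\bar F^\pm_\alpha$. These are smooth and positive. By Lemma~\ref{lem:ties} and Fatou's lemma, $\Gamma(J^+=J^-)=0$.

Take rationals $j_0<j<k$ and an interval $U_0$ with rational endpoints. At most $1/\delta_{j_0}$ data sets have $J\le j_0$. Remove their left steps from $U_0$. What remains is a union of at most $2/\delta_{j_0}$ intervals, and it differs from $U_0\cap\{J^->j_0\}$ by measure $o_P(1)$. Apply Lemma~\ref{lem:spread} to it, pass to the limit, and let $j_0\uparrow j$. Do the same with the sides exchanged.

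Write $\bar F(k,j)=\Gamma(J^+>k,\,J^->j\mid A=\alpha)$, and suppress $\alpha$. For almost every $\alpha$ we obtain
\[ \bar F(k,j)=\bar F(j,j)\frac{\bar F^+(k)}{\bar F^+(j)},\qquad\bar F(j,k)=\bar F(j,j)\frac{\bar F^-(k)}{\bar F^-(j)}. \]
This holds first for rational $j<k$, and then for all $j<k$ by continuity. Put $\psi(j)=\bar F(j,j)/\{\bar F^+(j)\bar F^-(j)\}$. By inclusion--exclusion, the conditional probability of the square $(j,k]^2$ is
\[ \psi(j)\{\bar F^+(j)-\bar F^+(k)\}\{\bar F^-(j)-\bar F^-(k)\}+\{\psi(k)-\psi(j)\}\bar F^+(k)\bar F^-(k). \]
Take partitions of a compact interval with mesh tending to zero. The probabilities of the squares sum to $o(1)$, since the diagonal is null. So do the first terms in the display. Because $\bar F^+\bar F^-$ is bounded below on the interval, $\sum|\psi(k)-\psi(j)|\to0$. Thus $\psi$ is constant, and letting $j\to-\infty$ shows that $\psi\equiv1$.

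So $J^+$ and $J^-$ are conditionally independent under $\Gamma$. Given $A=\alpha$,
\[ J^+-J^-\sim\nm\bigl(4\beta z(\alpha),\,2\tau^2\bigr). \]
This difference is positive with probability $\Phi\{\lambda z(\alpha)\}$, where $\lambda=2\sqrt2\,\beta/\tau$ is the constant in the theorem. Since $z(A)$ is half-normal, $z(A)\sgn(J^+-J^-)$ has density $2\varphi(z)\Phi(\lambda z)$ under $\Gamma$. That law is non-random and is the same for every subsequence. Hence the law of $z(A)\sgn(J^+-J^-)$ under $\Gamma_n$ converges to it in probability.

It remains to connect this with $Z$. The event $\{J^+>J^-+\eps,\ |J^\pm|\le M\}$ is covered by finitely many events $\{J^-\le j,\,J^+>k\}$ with $j<k$. Lemma~\ref{lem:side}, with thresholds $\delta_j$ and $\delta_k$, shows that each of these meets $\{Z\le0\}$ with vanishing probability. The same holds with the sides exchanged. Together with Lemma~\ref{lem:ties}, this gives
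\[ Z=z(A)\sgn\{J^+(A)-J^-(A)\}+o_P(1) \]
for every choice of inner probabilistic approximations. So $F_n$ converges weakly, in probability, to the skew-normal distribution function. The limit is continuous, so the convergence is uniform. \qed

\begin{thebibliography}{99}

\bibitem[Azzalini(1985)]{azz}
Azzalini, A. (1985). A class of distributions which includes the normal ones. {\em Scand. J. Statist.}, 12:171--178.

\bibitem[Borgs et~al.(2009)]{bcmn}
Borgs, C., Chayes, J., Mertens, S., and Nair, C. (2009). Proof of the local REM conjecture for number partitioning I: Constant energy scales. {\em Random Structures Algorithms}, 34:217--240.

\bibitem[Borgs et~al.(2001)]{bcp}
Borgs, C., Chayes, J., and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. {\em Random Structures Algorithms}, 19:247--288.

\bibitem[Dubois et~al.(2004)]{dubois}
Dubois, D., Foulloy, L., Mauris, G., and Prade, H. (2004). Probability-possibility transformations, triangular fuzzy sets, and probabilistic inequalities. {\em Reliab. Comput.}, 10:273--297.

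\bibitem[Durante et~al.(2024)]{dps}
Durante, D., Pozza, F., and Szabo, B. (2024). Skewed Bernstein--von Mises theorem and skew-modal approximations. {\em Ann. Statist.}, 52:2714--2737.

\bibitem[Hayashi(2008)]{hayashi}
Hayashi, M. (2008). Second-order asymptotics in fixed-length source coding and intrinsic randomness. {\em IEEE Trans. Inform. Theory}, 54:4619--4637.

\bibitem[Impagliazzo and Naor(1996)]{in}
Impagliazzo, R. and Naor, M. (1996). Efficient cryptographic schemes provably as secure as subset sum. {\em J. Cryptology}, 9:199--216.

\bibitem[Marshall and Olkin(1967)]{mo}
Marshall, A.~W. and Olkin, I. (1967). A multivariate exponential distribution. {\em J. Amer. Statist. Assoc.}, 62:30--44.

\bibitem[Martin(2026)]{reim}
Martin, R. (2026). No-prior Bayes reIMagined: probabilistic approximations of possibilistic inferential models. arXiv:2503.19748.

\bibitem[Martin and Liu(2013)]{ml}
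Martin, R. and Liu, C. (2013). Inferential models: A framework for prior-free posterior probabilistic inference. {\em J. Amer. Statist. Assoc.}, 108:301--313.

\bibitem[Martin and Patel(2026)]{mp}
Martin, R. and Patel, S.~S. (2026). Probabilistic approximations of possibility measures and fiducial inference for discrete models. arXiv:2611.39950.

\bibitem[Martin and Williams(2025)]{mw}
Martin, R. and Williams, J.~P. (2025). Asymptotic efficiency of inferential models and a possibilistic Bernstein--von Mises theorem. arXiv:2412.15243.

\bibitem[Mehta and Patel(1995)]{mehta}
Mehta, C.~R. and Patel, N.~R. (1995). Exact logistic regression: theory and examples. {\em Stat. Med.}, 14:2143--2160.

\bibitem[Pitman(1997)]{pitman}
Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. {\em J. Combin. Theory Ser. A}, 77:279--303.

\bibitem[Raner(2026)]{raner}
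Raner, M. (2026). Efficient inferential models and their fiducial connections. arXiv:2611.32930.

\bibitem[Thulin and Zwanzig(2017)]{tz}
Thulin, M. and Zwanzig, S. (2017). Exact confidence intervals and hypothesis tests for parameters of discrete distributions. {\em Bernoulli}, 23:479--502.

\end{thebibliography}

\end{document}
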